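\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathcal K}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sgn}}
\newcommand{\Ran}{\R_{\mathrm{an}}}
\newcommand{\Rpow}{\R_{\mathrm{an}}^{\R}}
\newcommand{\Rexp}{\R_{\mathrm{an},\exp}}

\title{\LARGE\bf Exact switching rates in time-optimal control of single-input linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number $N(T)$ of switching points on $[0,T]$ of a time-optimal extremal of a controllable single-input linear system. Recent work bounds $N(T)$ from below, under non-degeneracy conditions, using the mean motion of Lagrange and Weyl. We prove that $N(T)=cT+o(T)$ for every system matrix and every fixed non-zero initial adjoint vector. The error is $O(T^{1-\delta})$, with $\delta>0$, if the matrix has algebraic entries. For non-resonant dominant frequencies we determine exactly when the mean motion bound equals $c$, and find that it is strictly smaller whenever each amplitude is less than the sum of the others. Finally, for systems with spectrum in the closed left half-plane and an eigenvalue on the imaginary axis, we find the limiting switching rate of the time-optimal control to the origin as the initial state tends to infinity along almost any ray.
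\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ and $b\in\R^n$ form a controllable pair, and let
\begin{equation}\label{eq:sys}
\dot x=Ax+bu,\qquad |u(t)|\leq 1 .
\end{equation}
By the maximum principle, a control that joins two states in minimal time has the form $u(t)=\sign(m(t;p))$, where
\begin{equation}\label{eq:m}
m(t;p):=p^\top e^{-At}b
\end{equation}
and $p\neq0$ is the initial adjoint vector. Controllability means that $m(\cdot;p)\not\equiv0$ for every $p\neq 0$. Let $N(T;p)$ be the number of switching points, that is, of sign changes of $m(\cdot;p)$, in $(0,T)$.

A real spectrum gives $N(T;p)\leq n-1$~\cite[Theorem~6-8]{AF}. For simple imaginary eigenvalues and generic data, Dalin, Ovseevich and Margaliot~\cite{DOM1} showed that $m$ has at least $|\Omega|T/\pi+o(T)$ zeros in $[0,T]$, where $\Omega$ is the mean motion of an associated exponential sum (see also~\cite{DO}). They asked whether an asymptotic equality holds, and suggested $|\Omega|/\pi$ as its slope. In~\cite{DOM2} they extended the lower bound to an arbitrary spectrum, assuming in particular that the dominant trigonometric part $f$ of $m$ satisfies
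\begin{equation}\label{eq:transv}
\inf_{t\geq0}\big(|f(t)|+|\dot f(t)|\big)>0 .
\end{equation}
They obtained the exact rate for a single dominant pair of eigenvalues, and asked when else the bound is tight.

The zeros of a pure trigonometric sum are known to have a density. Kac~\cite{Kac} computed it for rationally independent frequencies, and Soprunova~\cite{Sop} proved its existence for arbitrary frequencies. Sums of two terms were studied in~\cite{GF}, within Sergeev's theory of characteristic frequencies~\cite{Ser}. Two difficulties separate these results from the control problem. First, $m$ cannot always be replaced by its dominant part, as exponentially small terms may determine the rate (Example~\ref{ex:small}). Second, the adjoint vector of an optimal control changes with the boundary conditions, and hence with $T$, so a limit taken at a fixed $p$ does not describe it.

The contributions of this paper are as follows.
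\begin{itemize}
\item The limit $c(p)=\lim_{T\to\infty}N(T;p)/T$ exists for every controllable pair and every $p\neq0$. We also give an asymptotic formula for $N(T;p)$ that is uniform in $p$, and a power-saving error under a Diophantine condition (Theorem~\ref{thm:exist}).
\item For non-resonant dominant frequencies, we give an explicit necessary and sufficient condition for $c=\Omega/\pi$ (Theorem~\ref{thm:value}). The slope suggested in~\cite{DOM1} is in general too small.
\item If the spectrum lies in the closed left half-plane and meets the imaginary axis, we find the switching rate of the optimal control from $\alpha\xi$ to the origin as $\alpha\to\infty$, for almost every $\xi$ (Theorem~\ref{thm:opt}). Jordan blocks and resonances are allowed.
\end{itemize}

We split the adjoint flow into a rotation and a non-oscillating factor, and treat the latter using o-minimality. Karimov~\cite{Kar} uses this splitting for discrete-time systems, where the existence of visit frequencies goes back to Bell and Gerhold~\cite{BG} and Kelmendi~\cite{Kel}. The averaged problem behind Theorem~\ref{thm:opt} comes from the asymptotic theory of reachable sets~\cite{GO,FO}. The new assertion in that theorem is the one on the number of switchings.

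Section~\ref{sec:pre} collects the tools, Section~\ref{sec:main} contains the theorems and their proofs, and Section~\ref{sec:disc} lists some remaining questions. A counting lemma is proved in the Appendix.

We write $\T^d=(\R/2\pi\Z)^d$, and denote the Haar probability measure on any torus by $\mu$. Real numbers are \emph{non-resonant} if they are linearly independent over the rationals. The letter $C$ denotes positive constants that may change from line to line.

\section{Preliminaries}\label{sec:pre}

\subsection{Definable sets}
A set or function is \emph{definable} in $\Ran$ if it is described by a first-order formula built from real polynomials and analytic functions restricted to compact boxes. Allowing also the powers $y\mapsto y^\sigma$ on $(0,\infty)$, $\sigma\in\R$, gives the structure $\Rpow$. Allowing the exponential on all of $\R$ gives the still larger structure $\Rexp$, which is meant when none is specified. These structures are o-minimal, and we use the following facts (see~\cite{vdDM} for the first three).
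\begin{enumerate}[(O1)]
\item The sets in a definable family have a uniformly bounded number of connected components.
\item A definable function on $(a,\infty)$ is eventually monotone.
\item A definable subset of $\R^k$ has measure zero iff its dimension is less than $k$. Definable maps do not increase dimension.
\item A function on $(a,\infty)$ definable in $\Rpow$ is eventually zero, or is asymptotic to $\pm Ct^\beta$ for some $\beta\in\R$~\cite{Mil}.
\item For a family of bounded sets definable in $\Ran$, the volume is a function of the parameters that is definable in $\Rexp$~\cite{CLR}.
\end{enumerate}

The next lemma is a version of Vitushkin's covering estimate (see~\cite{YC}). It is proved in the Appendix.

\begin{lemma}\label{lem:grid}
Let $g_a:[0,1]^k\to\{0,\dots,K\}$ be a definable family of functions. Divide $[0,1]^k$ into $M^k$ equal closed cubes. Then $g_a$ is non-constant on at most $CM^{k-1}$ of them, where $C$ depends on neither $a$ nor $M$.
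\end{lemma}

\subsection{Linear flows on the torus}
Fix $\omega\in\R^d$ with non-resonant entries, and put
\[
\eta(H):=\min\{|k^\top\omega|:k\in\Z^d,\ 0<|k|_\infty\leq H\}>0 .
\]
The vector $\omega$ is \emph{Diophantine} if $1/\eta(H)=O(H^\beta)$ for some $\beta\geq0$. By Liouville's inequality, this holds if its entries are algebraic.

Let $\mu_T$ be the image of Lebesgue measure on $[0,1)$ under $s\mapsto(s,\omega Ts)\in[0,1)\times\T^d$, and let $\mu_\infty:=ds\times\mu$. Let $D(T)$ be the supremum of $|\mu_T(E)-\mu_\infty(E)|$ over half-open coordinate boxes $E$. The Erd\H{o}s--Tur\'an--Koksma inequality~\cite{DT} bounds $D(T)$ by a constant times the sum of $1/H$ and the moduli of the Fourier coefficients
\[
\int_0^1e^{i(2\pi k_0+Tk^\top\omega)s}ds,\qquad 0<|(k_0,k)|_\infty\leq H .
\]
Those with $k=0$ vanish. Hence, if $T\eta(H)\geq4\pi H$, then
\[
D(T)\leq C\Big(\frac1H+\frac{H^{d+1}}{T\eta(H)}\Big).
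\]
Thus $D(T)\to0$. If $\omega$ is Diophantine, taking $H=\lfloor T^{1/(d+2+\beta)}\rfloor$ shows that $D(T)$ is bounded by a negative power of $T$ for large $T$.

\subsection{Zeros of trigonometric polynomials}
A non-zero real trigonometric polynomial on $\T^d$ can be written as
\begin{equation}\label{eq:F}
F(\theta)=\sum_{l=1}^r a_l\cos(k_l^\top\theta+\phi_l),
\end{equation}
where $a_l>0$, $k_l\in\Z^d$, and the \emph{frequencies} $\lambda_l:=k_l^\top\omega$ satisfy $0\leq\lambda_1<\dots<\lambda_r$. A constant term corresponds to $k_1=0$ and $\phi_1\in\{0,\pi\}$. Put $F_\theta(\tau):=F(\theta+\omega\tau)$.

We call $F$ \emph{regular} if, for almost every $\theta$, all real zeros of $F_\theta$ are simple. Define
\begin{equation}\label{eq:K}
\K(F):=\frac1{(2\pi)^d}\int_Z\frac{|\omega^\top\nabla F|}{|\nabla F|}\,dS,
\end{equation}
where $Z:=\{F=0,\ \nabla F\neq0\}$ and $dS$ is surface measure (counting measure if $d=1$). Let $\nu^-(\theta)$ be the number of sign changes of $F_\theta$ in $(0,1)$, and $\nu^+(\theta)$ the number of its zeros in $[0,1]$, with multiplicity.

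The following facts are classical in nature. Part~(a) is a Kac--Rice formula (cf.~\cite{Kac,Sop}), and part~(d) uses an argument that goes back to Sturm.

\begin{lemma}\label{lem:trig}
\begin{enumerate}[(a)]
\item If $F$ is regular, then $\int\nu^\pm d\mu=\K(F)$.
\item $F$ is regular if $F$ and $\nabla F$ have no common zero, or if its frequencies are non-resonant.
\item In a non-zero, finite-dimensional, translation-invariant space of trigonometric polynomials, almost every $F$ has no common zero with $\nabla F$.
\item For every $F$ as in~\eqref{eq:F},
\[
\frac{\lambda_1}\pi\leq\int\nu^-d\mu\leq\int\nu^+d\mu\leq\frac{\lambda_r}\pi .
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The zero set of $F$ is null, so for almost every $\theta$ no integer is a zero of $F_\theta$. The map $(\zeta,\tau)\mapsto\zeta-\omega\tau$ from $Z\times\R$ to $\T^d$ has Jacobian $|\omega^\top\nabla F|/|\nabla F|$. The area formula on $Z\times[0,1]$ gives~(a).

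By Sard's theorem for the same map, for almost every $\theta$ every zero $\tau$ of $F_\theta$ with $\theta+\omega\tau\in Z$ is simple. This proves the first case of~(b). In the second case the $k_l$ are linearly independent, so $\nabla F=0$ forces $\sin(k_l^\top\theta+\phi_l)=0$ for all $l$. If $r=1$, this is incompatible with $F=0$. If $r\geq2$, it defines a submanifold of codimension at least two, which almost every orbit avoids.

The members of the space in~(c) have no common zero, by translation invariance. Hence $(F,\theta)\mapsto F(\theta)$ is a submersion, and~(c) follows from the parametric transversality theorem.

For~(d), let $S$ be a positive integer. By invariance of $\mu$, $S\int\nu^\pm d\mu$ is the mean of the corresponding count on $[0,S]$. We may assume that $\lambda_r>0$. As $j\to\infty$, $\lambda_r^{-4j}F_\theta^{(4j)}$ tends to the highest-frequency term of $F_\theta$, together with its derivative and uniformly in $\tau$ and $\theta$. For a large fixed $j$ it therefore has $\lambda_rS/\pi+O(1)$ zeros in $[0,S]$, all simple. By Rolle's theorem $F_\theta$ has at most $4j$ more, with multiplicity. If $\lambda_1>0$, multiply the $l$th term of $F_\theta$ by $\lambda_l^{-4j}$ to obtain a $4j$-fold primitive. For large $j$ its first amplitude exceeds the sum of the others, so it has at least $\lambda_1S/\pi-2$ sign changes in $(0,S)$. Each differentiation loses at most one. Now divide by $S$ and let $S\to\infty$.
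\end{IEEEproof}

\subsection{The mean motion}
Suppose that the frequencies in~\eqref{eq:F} are non-resonant. For $\psi\in\T^r$, let
\[
z(\psi):=\sum_{l=1}^ra_le^{i\psi_l},\qquad w(\psi):=\sum_{l=1}^r\lambda_la_le^{i\psi_l}.
\]
Along the line $\psi=\phi+\lambda t$, the argument of $z$ has derivative $\real(w/z)$ wherever $z\neq0$. Weyl~\cite{Weyl} showed that its asymptotic angular velocity, the mean motion, is
\begin{equation}\label{eq:Omega}
\Omega=\int_{\T^r}\real(w/z)\,d\mu=\sum_{l=1}^r\lambda_lV_l>0,
\end{equation}
where $V_l:=\mu\{|z-a_le^{i\psi_l}|<a_l\}$. We exclude here the case $r=2$, $a_1=a_2$, in which $z$ vanishes periodically on every such line.

\section{Main results}\label{sec:main}
Put $L:=-A^\top$, so that $m(t;p)=b^\top e^{Lt}p$. Let the entries of $\omega\in\R^d$ be a basis of the additive group generated by the imaginary parts of the eigenvalues of $L$. If the spectrum is real, take $d=1$ and $\omega=1$. When $A$ has algebraic entries, so does $\omega$.

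On the generalized eigenspace of an eigenvalue $\sigma+ik^\top\omega$ of $L$, let $R(\theta)$ act as multiplication by $e^{ik^\top\theta}$, and let $B$ act as $L-ik^\top\omega I$. The matrices $R(\theta)$, $B$ and $L$ are real and commute, the spectrum of $B$ is real, and
\begin{equation}\label{eq:split}
e^{Lt}=R(\omega t)e^{Bt}.
\end{equation}

For $q\neq0$, let $\nu(q)$ be the number of points of $[0,1)$ at which $m(\cdot;q)$ changes sign. These points form a family of finite sets definable in $\Ran$. By~(O1), $\nu$ is bounded by some integer $K$, and it is therefore definable in $\Ran$. Define the \emph{local switching rate}
\[
\rho(q):=\int_{\T^d}\nu(R(\theta)q)\,d\mu(\theta).
\]
It is unchanged when $q$ is rescaled or multiplied by $R(\theta)$. In particular, $\rho(e^{Lt}p)=\rho(e^{Bt}p)$.

\subsection{Existence of the switching rate}

\begin{theorem}\label{thm:exist}
Let $(A,b)$ be controllable.
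\begin{enumerate}[(a)]
\item As $T\to\infty$, uniformly in $p\neq0$,
\begin{equation}\label{eq:unif}
N(T;p)=\int_0^T\rho(e^{Lt}p)\,dt+o(T).
\end{equation}
\item For every $p\neq0$ the limit $c(p):=\lim_{t\to\infty}\rho(e^{Lt}p)$ exists, and
\begin{equation}\label{eq:exact}
N(T;p)=c(p)T+o(T).
\end{equation}
\item If $\omega$ is Diophantine, and in particular if $A$ has algebraic entries, both errors are $O(T^{1-\delta})$ for some $\delta>0$. In~\eqref{eq:exact}, $\delta$ and the implied constant may depend on $p$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: uniform averaging.}
The number $\nu(e^{Lt}p)$ counts the switching points in $[t,t+1)$. Its integral over $[0,T]$ counts each switching point in $[1,T]$ once, and differs from $N(T;p)$ by at most $2K$. By~\eqref{eq:split},
\[
\frac{N(T;p)}T=\int g\,d\mu_T+O(1/T),
\]
where $g(s,\theta):=\nu(R(\theta)e^{BsT}p)$. Since $B$ has real spectrum, these functions on $[0,1]\times[0,2\pi]^d$ form a definable family with parameters $(p,T)$.

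Divide the domain into $M^{d+1}$ equal half-open boxes. Let $g^-$ and $g^+$ equal $g$ on the boxes where $g$ is constant, and equal $0$ and $K$, respectively, on the others. Then $g^-\leq g\leq g^+$, and Lemma~\ref{lem:grid} gives $\int(g^+-g^-)\,d\mu_\infty\leq C/M$. Therefore
\[
\Big|\int g\,d\mu_T-\int g\,d\mu_\infty\Big|\leq\frac CM+KM^{d+1}D(T),
\]
with $C$ independent of $p$ and $T$. Optimizing over $M$ bounds the right-hand side by $CD(T)^{1/(d+2)}$. Since $\int g\,d\mu_\infty=T^{-1}\int_0^T\rho(e^{Lt}p)\,dt$, this proves~(a) and its Diophantine refinement.

\emph{Step 2: convergence of the local rate.}
It remains to show that, for fixed $p$, there are $c$ and $\delta\in(0,1)$ such that
\begin{equation}\label{eq:rate}
\rho(e^{Bt}p)=c+O(t^{-\delta}).
\end{equation}
Decompose $p=\sum_\sigma p_\sigma$ along the generalized eigenspaces of $B$. For $t,y\geq1$, put
\begin{align*}
v(t,y)&:=\sum_\sigma y^\sigma e^{(B-\sigma I)t}p_\sigma\neq0,\\
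h(t,y,\theta)&:=\nu(R(\theta)v(t,y)).
\end{align*}
Then $e^{Bt}p=v(t,e^t)$. Each $e^{(B-\sigma I)t}p_\sigma$ is a polynomial in $t$, so $h$ is definable in $\Rpow$ for $\theta\in[0,2\pi]^d$. As $h$ takes finitely many values, (O2) shows that the limits
\[
h_1(t,\theta):=\lim_{y\to\infty}h(t,y,\theta),\qquad h_2(\theta):=\lim_{t\to\infty}h_1(t,\theta)
\]
exist and are eventually attained. They are also definable in $\Rpow$. Put $c:=\int h_2\,d\mu$ and
\[
X_{t,y}:=\{\theta\in[0,2\pi]^d:h(t,y,\theta)\neq h_2(\theta)\}.
\]
By dominated convergence, $\lim_{t\to\infty}\lim_{y\to\infty}\mu(X_{t,y})=0$.

We must pass from this iterated limit to the curve $y=e^t$. Let $\epsilon(t,y)$ be the supremum of the side lengths of the coordinate cubes contained in $X_{t,y}$, or zero if there are none. This function is definable in $\Rpow$, and
\begin{equation}\label{eq:inrad}
\big(\epsilon(t,y)/2\pi\big)^d\leq\mu(X_{t,y})\leq C\epsilon(t,y).
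\end{equation}
Indeed, if $2\pi/M>\epsilon(t,y)$, then the indicator of $X_{t,y}$ is non-constant on each grid cube of side $2\pi/M$ that meets $X_{t,y}$. Lemma~\ref{lem:grid} gives $\mu(X_{t,y})\leq C/M$ for all such $M$, which is the upper bound.

By the lower bound, $\epsilon_1(t):=\lim_{y\to\infty}\epsilon(t,y)$ tends to zero. By~(O4), $\epsilon_1(t)=O(t^{-\delta})$ for some $\delta\in(0,1)$. Let $Y(t)$ be the infimum of all $y_0\geq1$ such that $\epsilon(t,y)\leq\epsilon_1(t)+1/t$ for every $y\geq y_0$. The function $Y$ is finite and definable in $\Rpow$, so~(O4) gives $Y(t)<e^t$ for large $t$. Consequently,
\[
|\rho(e^{Bt}p)-c|\leq K\mu(X_{t,e^t})\leq C\big(\epsilon_1(t)+1/t\big).
\]
This proves~\eqref{eq:rate}, and substitution in~\eqref{eq:unif} gives~(b) and the rest of~(c).
\end{IEEEproof}

\begin{remark}
In~\cite{DOM1,DOM2} all zeros of $m$ are counted. Theorems~\ref{thm:exist} and~\ref{thm:value} hold with the same proofs if $N$ and $\nu$ count zeros, with or without multiplicity. The resulting rates agree whenever Theorem~\ref{thm:value}(b) applies.
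\end{remark}

\subsection{The value of the rate}
Fix $p\neq0$. The leading term of $e^{Bt}p$ has the form $t^je^{\sigma t}\hat p$, with $\hat p\neq0$ and $B\hat p=\sigma\hat p$. We call $F(\theta):=b^\top R(\theta)\hat p$ the \emph{dominant part}, since
\[
m(t;p)=t^je^{\sigma t}\big(F(\omega t)+o(1)\big).
\]
We have $m(\tau;R(\theta)\hat p)=e^{\sigma\tau}F_\theta(\tau)$, so no $F_\theta$ vanishes identically. Write $F$ as in~\eqref{eq:F}.

\begin{theorem}\label{thm:value}
Let $(A,b)$ be controllable and $p\neq0$.
\begin{enumerate}[(a)]
\item $\lambda_1\leq\pi c(p)\leq\lambda_r$. In particular, $c(p)>0$ for all $p\neq0$ if $A$ has no real eigenvalue.
\item If $F$ is regular, as it is for almost every $p$, then $c(p)=\K(F)$.
\item Suppose that $\lambda_1,\dots,\lambda_r$ are non-resonant, and that $a_1\neq a_2$ if $r=2$. Then
\begin{equation}\label{eq:abs}
\pi c(p)=\int_{\T^r}|\real(w/z)|\,d\mu\geq\Omega .
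\end{equation}
Equality holds if and only if there is an index $l$ such that, for all $s\geq0$,
\begin{equation}\label{eq:dom}
a_l\sqrt{1+s^2\lambda_l^2}\geq\sum_{k\neq l}a_k\sqrt{1+s^2\lambda_k^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Let $q_t:=t^{-j}e^{-\sigma t}e^{Bt}p$, so that $q_t\to\hat p$ and $\rho(q_t)\to c(p)$. For each $\theta$, $m(\tau;R(\theta)q_t)$ tends to $e^{\sigma\tau}F_\theta(\tau)$ locally uniformly in $\tau\in\C$. Sign changes persist under small perturbations, and Hurwitz's theorem bounds the number of zeros. Hence
\[
\nu^-(\theta)\leq\nu(R(\theta)q_t)\leq\nu^+(\theta)
\]
for all large $t$, depending on $\theta$. Since $0\leq\nu\leq K$, Fatou's lemma gives $\int\nu^-d\mu\leq c(p)\leq\int\nu^+d\mu$. Now apply Lemma~\ref{lem:trig}(d).

(b) The formula follows from the last inequalities and Lemma~\ref{lem:trig}(a). Let $\Pi\neq0$ be the matrix coefficient of the leading term of $e^{Bt}$. If $\Pi p\neq0$, then $\hat p=\Pi p$. The image of the linear map $p\mapsto b^\top R(\cdot)\Pi p$ is non-zero, and it is translation-invariant because $\Pi$ commutes with $R(\theta)$. Lemma~\ref{lem:trig}(b),(c) shows that $F$ is regular for almost every $p$.

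(c) Here $F$ is regular, and the vector with entries $\psi_l=k_l^\top\theta+\phi_l$ is uniformly distributed on $\T^r$. So $c(p)$ is the mean, over $\psi$, of the number of zeros of $\real z(\psi+\lambda\tau)$ in $[0,1]$.

If $r\leq2$, then $z$ has no zeros. If $r\geq3$, then $z$ is a submersion except where all $e^{i\psi_l}$ are collinear, and these points form finitely many circles. In both cases the zero set of $z$ has codimension at least two. Thus, for almost every $\psi$, the function $z(\psi+\lambda\tau)$ has a smooth argument $\Phi(\tau)$.

Adding the same angle $\chi$ to all $\psi_l$ preserves $\mu$ and replaces $\Phi$ by $\Phi+\chi$. The number of $\tau\in[0,1]$ with $\Phi(\tau)+\chi\in\pi/2+\pi\Z$ has mean $\pi^{-1}\int_0^1|\dot\Phi|\,d\tau$ over $\chi$, by the one-dimensional area formula. As $\dot\Phi=\real(w/z)$, averaging over $\psi$ gives~\eqref{eq:abs}. By~\eqref{eq:Omega}, equality holds iff
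\[
Q:=\real(w\bar z)\geq0\quad\text{on }\T^r .
\]

Suppose that~\eqref{eq:dom} holds. Letting $s\to\infty$ gives $\lambda_la_l\geq\sum_{k\neq l}\lambda_ka_k$. Increase $a_l$ slightly, so that all these inequalities become strict. Then $w$ never vanishes, and neither does
\[
z+isw=\sum_ka_k(1+is\lambda_k)e^{i\psi_k}
\]
for any real $s$. Hence $Q=|w|^2\real(z/w)$ has no zero. It is positive at $\psi=0$, and so everywhere. Returning to the original $a_l$ gives $Q\geq0$.

Conversely, suppose that $Q\geq0$. The case $r=1$ is trivial. For $r=2$, taking $\psi=(0,\pi)$ gives $(a_1-a_2)(\lambda_1a_1-\lambda_2a_2)\geq0$, so~\eqref{eq:dom} holds for the larger amplitude.

Let $r\geq3$, and assume that no index satisfies~\eqref{eq:dom} for all $s$. The sets of $s>0$ on which the different indices satisfy~\eqref{eq:dom} are disjoint, relatively closed, proper subsets of $(0,\infty)$. By connectedness, some $s>0$ lies in none of them. Fix this $s$, and put
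\[
u_k:=a_k(1+is\lambda_k)e^{i\psi_k},\qquad\gamma_k:=\frac{\lambda_k}{1+is\lambda_k}.
\]
With $U:=\sum_ku_k=z+isw$, we have $w=\sum_k\gamma_ku_k$ and $Q=\real(w\bar U)$.

Each $|u_k|$ is less than the sum of the others, so these numbers are the side lengths of a non-degenerate planar polygon. Therefore the set $\mathcal M$ of all $\psi$ for which $U=0$ and the $u_k$ are not all collinear is non-empty. On $\mathcal M$ the differential $dU$ maps onto $\C$, so $\mathcal M$ is a manifold with tangent space $\ker dU$.

The function $Q$ attains its minimum, zero, on $\mathcal M$. There $0=dQ=\real(w\,d\bar U)$, so $\sum_k\gamma_ku_k=w=0$ on $\mathcal M$. The reflection $(u_k)\mapsto(\bar u_k)$ preserves $\mathcal M$, so also $\sum_k\bar\gamma_ku_k=0$ there. Thus $G:=\sum_k\beta_ku_k$ vanishes on $\mathcal M$, where
\[
\beta_k:=\imag\gamma_k=-\frac{s\lambda_k^2}{1+s^2\lambda_k^2}.
\]
At a point of $\mathcal M$ we therefore have $dG=\Lambda\,dU$ for a real-linear map $\Lambda:\C\to\C$. Evaluating on $\partial/\partial\psi_k$ gives $\Lambda(iu_k)=\beta_k\,iu_k$. The $\beta_k$ are distinct, so a linear map of the plane has at least three eigenvalues. This contradiction proves~(c).
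\end{IEEEproof}

Taking $s=0$ in~\eqref{eq:dom} shows that, in the setting of~(c), $c>\Omega/\pi$ whenever each amplitude is less than the sum of the others. This applies to the sum $e^{i\sqrt2t}+2.5e^{3it}+3e^{i\sqrt3t}$ of~\cite[Example~4]{DOM1}.

\begin{remark}
For non-resonant frequencies, hypothesis~\eqref{eq:transv} with $f(t)=F(\omega t)$ forces~\eqref{eq:dom}. Indeed, if $Q$ vanishes somewhere, then a common rotation of the angles gives a point with $\real z=\imag w=0$. Since $f=\real z$ and $\dot f=-\imag w$ along a dense orbit, \eqref{eq:transv} fails. In the non-resonant case the bound of~\cite{DOM2} is thus tight whenever its hypotheses hold, and these hypotheses exclude all cases of strict inequality in~\eqref{eq:abs}.
\end{remark}

\begin{example}
Let $m(t)=\cos t+\frac12\cos\lambda t$, with $\lambda>1$ irrational. Then $\Omega=1$, and $c=\Omega/\pi$ iff $\lambda<2$. With $\chi=\psi_2-\psi_1$,
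\[
\real(w/z)=1+(\lambda-1)\frac{d}{d\chi}\arg\big(1+\tfrac12e^{i\chi}\big).
\]
This argument has total variation $4\arcsin\frac12=2\pi/3$ over a period. Hence $\pi c\geq(\lambda-1)/3-1$, and the ratio $\pi c/\Omega$ is unbounded already for $n=4$.
\end{example}

\begin{example}\label{ex:small}
Let $m(t)=1+\cos t+e^{-t}(a+\cos\sqrt2t)$, with $|a|<1$. For large $t$, all zeros lie within $O(e^{-t/2})$ of odd multiples of $\pi$, where $m$ is strictly convex. Such a multiple contributes two sign changes if the bracket is negative there, and none if the bracket is positive nearby. Equidistribution gives $c=\pi^{-2}\arccos a$. The rate takes every value in $(0,1/\pi)$ while the dominant part stays fixed.
\end{example}

\subsection{Optimal controls from distant initial states}
We now let the boundary conditions determine $p$.

\begin{assumption}\label{as:null}
All eigenvalues of $A$ have non-positive real part, and at least one lies on the imaginary axis.
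\end{assumption}

For a controllable pair, the first condition is equivalent to the possibility of steering every state $x$ to the origin, and the time-optimal control is unique~\cite[Chapter~2]{LM}. Denote its duration by $T^*(x)$ and its number of switchings by $N^*(x)$.

Write $\R^n=W_0\oplus W_+$, where the summands are the spectral subspaces of $L$ for the eigenvalues with zero and with positive real part. The stable subspace of $A$ is $W_0^\perp$. Let $\mathcal P$ be the space of real functions
\[
P(s,\theta)=\sum_kP_k(s)e^{ik^\top\theta},
\]
where $ik^\top\omega$ runs over the eigenvalues of $L$ on the imaginary axis, and $P_k$ is a complex polynomial of degree less than the algebraic multiplicity of that eigenvalue. Give $\mathcal P$ the norm $\|P\|:=\int|P|\,d\mu_\infty$.

The map $p\mapsto m(\cdot;p)$ is injective and $\dim\mathcal P=\dim W_0$. So for each $T>0$ there is an isomorphism $J_T:\mathcal P\to W_0$ with $m(t;J_TP)=P(t/T,\omega t)$. By the definition of $R$,
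\begin{equation}\label{eq:J}
m(t;R(\theta)J_TP)=P(t/T,\theta+\omega t).
\end{equation}
Let $\xi\notin W_0^\perp$. Separating the powers of $s$ in $P$ gives a finite expansion
\[
-\xi^\top J_TP=\sum_{j\geq0}T^{-j}\ell_j(P),
\]
with linear functionals $\ell_j$ that are not all zero. From now on $j$ is the least index with $\ell_j\neq0$, and $\ell:=\ell_j$. Consider the finite-dimensional convex problem
\begin{equation}\label{eq:convex}
\gamma(\xi):=\max\{\ell(P):\|P\|\leq1\}>0 .
\end{equation}

\begin{theorem}\label{thm:opt}
Let $(A,b)$ be controllable and let Assumption~\ref{as:null} hold. For almost every $\xi\in\R^n$ we have $T^*(\alpha\xi)\sim\gamma(\xi)\alpha$ as $\alpha\to\infty$, and
\begin{equation}\label{eq:kappa}
\lim_{\alpha\to\infty}\frac{N^*(\alpha\xi)}{T^*(\alpha\xi)}=\kappa(\xi):=\int_0^1\K(P(s,\cdot))\,ds,
\end{equation}
where $P$ is any maximizer in~\eqref{eq:convex}.

If, in addition, $A$ is non-singular and the distinct $\lambda>0$ for which $i\lambda$ is an eigenvalue are non-resonant, then~\eqref{eq:kappa} holds for every $\xi$ outside the stable subspace.

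In both cases $\pi\kappa(\xi)$ lies between the smallest and the largest modulus of an eigenvalue on the imaginary axis.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: the adjoint vector.}
Fix $\xi\notin W_0^\perp$. Write $\gamma=\gamma(\xi)$ and $T=T^*(\alpha\xi)$, and let $u=\sign m(\cdot;p_\alpha)$ be the optimal control. The condition $x(T)=0$ reads $-\alpha\xi=\int_0^Te^{-At}bu\,dt$. Hence $T\to\infty$ with $\alpha$, and
\begin{equation}\label{eq:dual}
-\alpha\,\xi^\top p\leq\int_0^T|m(t;p)|\,dt\quad\text{for all }p,
\end{equation}
with equality for $p=p_\alpha$.

Since $D(T)\to0$, we have $\int|P|\,d\mu_T\to\|P\|$, uniformly on bounded subsets of the finite-dimensional space $\mathcal P$. Taking $p=J_TP$ in~\eqref{eq:dual}, with $P$ a maximizer, gives
\begin{equation}\label{eq:limsup}
\limsup_{\alpha\to\infty}\alpha T^{-j-1}\leq1/\gamma .
\end{equation}

On $W_+$ the matrix $e^{-Lt}$ decays exponentially, and $\|q\|_+:=\int_0^\infty|b^\top e^{-Lt}q|\,dt$ is a norm by controllability. Write
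\[
p_\alpha=J_TP_\alpha+e^{-LT}q_\alpha,\qquad q_\alpha\in W_+,
\]
and rescale $p_\alpha$ by a positive factor so that $\|P_\alpha\|+\|q_\alpha\|_+/T=1$. Then
\[
m(t;p_\alpha)=P_\alpha(t/T,\omega t)+b^\top e^{-L(T-t)}q_\alpha .
\]
The second term tends to zero uniformly on $[0,T-\sqrt T]$, and the first is bounded on $[T-\sqrt T,T]$. Integrating over these two intervals separately gives
\[
\frac1T\int_0^T|m(t;p_\alpha)|\,dt=\|P_\alpha\|+\frac{\|q_\alpha\|_+}T+o(1)=1+o(1).
\]
By~\eqref{eq:limsup}, $\alpha$ grows at most polynomially in $T$, so $\alpha\,\xi^\top e^{-LT}q_\alpha\to0$. Equality in~\eqref{eq:dual} now yields $\alpha T^{-j-1}\ell(P_\alpha)\to1$. Since $\ell(P_\alpha)\leq\gamma$, comparison with~\eqref{eq:limsup} shows that
\begin{equation}\label{eq:time}
T^{j+1}\sim\gamma\alpha,\qquad\ell(P_\alpha)\to\gamma .
\end{equation}
Thus every limit point of $P_\alpha$ is a maximizer in~\eqref{eq:convex}.

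\emph{Step 2: counting the switchings.}
Call $\xi$ \emph{good} if, for each maximizer $P$, the function $P(s,\cdot)$ is regular for all but finitely many $s\in[0,1]$. Let $\xi$ be good, and suppose that $P_\alpha\to P$ along a sequence $\alpha\to\infty$. For fixed $s<1$ and $\theta$, equations~\eqref{eq:split} and~\eqref{eq:J} give
\[
m(\tau;R(\theta)e^{BsT}p_\alpha)=P_\alpha(s+\tau/T,\theta+\omega\tau)+o(1)
\]
in $C^1[0,1]$, because the contribution of $q_\alpha$ is exponentially small in $(1-s)T$. The right-hand side converges in $C^1[0,1]$ to $P(s,\theta+\omega\tau)$.

If $P(s,\cdot)$ is regular, then for almost every $\theta$ this limit has only simple zeros and does not vanish at $\tau=0,1$. The numbers of sign changes then eventually agree. By dominated convergence and Lemma~\ref{lem:trig}(a), $\rho(e^{BsT}p_\alpha)\to\K(P(s,\cdot))$. As~\eqref{eq:unif} is uniform in $p$, along our sequence
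\begin{align*}
\frac{N^*(\alpha\xi)}T&=\int_0^1\rho(e^{BsT}p_\alpha)\,ds+o(1)\\
&\to\int_0^1\K(P(s,\cdot))\,ds .
\end{align*}

This value does not depend on the maximizer. If $P'$ is another one, then $\ell(P+P')=2\gamma$ forces $\|P+P'\|=\|P\|+\|P'\|$, so $PP'\geq0$ everywhere. Two functions of $\tau$ with only simple zeros and a non-negative product have the same zeros. Hence $\K(P(s,\cdot))=\K(P'(s,\cdot))$ for almost every $s$. By compactness, \eqref{eq:kappa} holds for every good $\xi$, and Lemma~\ref{lem:trig}(d) gives the bounds on $\kappa(\xi)$.

Under the additional hypotheses of the theorem, $P(s,\cdot)$ is non-zero for all but finitely many $s$, and its frequencies are non-resonant. By Lemma~\ref{lem:trig}(b), every $\xi\notin W_0^\perp$ is then good.

\emph{Step 3: almost every $\xi$ is good.}
Let $\mathcal F\subseteq\mathcal P$ consist of the functions independent of $s$. Let $\Sigma\subset\mathcal F$ be the cone of those $F$ that have a common zero with $\nabla F$. It is semialgebraic, as one sees by using $\cos\theta_i$ and $\sin\theta_i$ as coordinates, and it is null by Lemma~\ref{lem:trig}(c). So some non-zero polynomial $\Delta$ on $\mathcal F$ vanishes on $\Sigma$.

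The linear map $\xi\mapsto\varphi:=-\xi^\top J_1|_{\mathcal F}$ is onto the dual space $\mathcal F^*$. Thus $\varphi\neq0$ for almost every $\xi$. In that case $j=0$ and $\ell(P)=\varphi(P(0,\cdot))$, and~\eqref{eq:time} gives $T\sim\gamma\alpha$. Let $\Gamma\subset\mathcal F\times\mathcal F^*$ be the set of pairs
\[
(\gamma P(0,\cdot),\varphi),
\]
where $\varphi\neq0$, and $\gamma$ and $P$ are the value and a maximizer of the corresponding problem~\eqref{eq:convex}. Up to a constant factor, $\|P\|$ is the volume under the graph of $|P|$. By~(O5) the norm is definable, and hence so is $\Gamma$.

We claim that $\Gamma$ is the graph of a map from a subset of $\mathcal F$ to $\mathcal F^*$. Let $(F,\varphi),(F,\varphi')\in\Gamma$, with associated data $\ell,\gamma,P$ and $\ell',\gamma',P'$. Then
\[
(\gamma')^2=\varphi'(F)=\gamma\,\ell'(P)\leq\gamma\gamma' .
\]
By symmetry $\gamma=\gamma'$, and $P$ is a maximizer for both $\ell$ and $\ell'$. Since $P\neq0$ almost everywhere, the norm has at $P$ the directional derivatives $G\mapsto\int\sign(P)G\,d\mu_\infty$. The non-negative functions $\gamma\|\cdot\|-\ell$ and $\gamma\|\cdot\|-\ell'$ vanish at $P$, so
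\[
\ell(G)=\gamma\int\sign(P)G\,d\mu_\infty=\ell'(G)\quad\text{for all }G\in\mathcal P .
\]
Hence $\varphi=\varphi'$, as claimed.

Suppose now that $\varphi\neq0$ and $\xi$ is not good. By Lemma~\ref{lem:trig}(b), some maximizer has $P(s,\cdot)\in\Sigma$ for infinitely many $s$. The polynomial $s\mapsto\Delta(\gamma P(s,\cdot))$ then vanishes identically, and in particular at $s=0$. So $\varphi$ lies in the image of $\{\Delta=0\}$ under the definable map $\Gamma$. By~(O3) this image is null in $\mathcal F^*$, and therefore the corresponding $\xi$ form a null set.
\end{IEEEproof}

The first assertion of Theorem~\ref{thm:opt} does not extend to every direction.

\begin{example}
Let $\dot x_1=u$ and $\dot\zeta=i\zeta+u$, with $\zeta=x_2+ix_3$, and take $\xi=(-1,0,0)^\top$. If $\alpha$ is a multiple of $2\pi$, then $u\equiv1$ is optimal and $N^*(\alpha\xi)=0$. For other $\alpha>0$, neither $u\equiv1$ nor $u\equiv-1$ reaches the origin. The switching function $a_0+a_1\cos(t+\phi)$ must then change sign, and it does so twice per period. Hence $N^*=T^*/\pi+O(1)$ for these $\alpha$, and $N^*/T^*$ has no limit.
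\end{example}

\begin{example}
Suppose that $A$ has a double zero eigenvalue and one stable pair with imaginary parts $\pm\lambda\neq0$, as in the aircraft model of~\cite{DOM2}. Theorem~\ref{thm:value} gives $c(p)=|\lambda|/\pi$ for almost every fixed $p$, in agreement with~\cite{DOM2}. Theorem~\ref{thm:opt} gives $\kappa(\xi)=0$ for almost every $\xi$. So the rate of a typical extremal can differ from the rate of a typical optimal transfer to the origin.
\end{example}

\section{Discussion}\label{sec:disc}
Every switching function of a controllable single-input linear system has an asymptotic switching rate. This gives the asymptotic equality asked for in~\cite{DOM1}, for an arbitrary spectrum. For non-resonant dominant frequencies, apart from the case of two equal amplitudes, $\pi$ times the rate is the mean of the \emph{absolute} angular velocity of $z$. The mean motion averages the signed angular velocity, and the two agree exactly under~\eqref{eq:dom}. The uniform estimate~\eqref{eq:unif} carries the analysis over to optimal controls with distant initial states.

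Several questions remain. The exponent $\delta$ for~\eqref{eq:exact} is not explicit, and we have no error term in~\eqref{eq:kappa}. The equality criterion~\eqref{eq:dom} is proved only for non-resonant frequencies. Finally, Theorem~\ref{thm:opt} does not cover asymptotically stable matrices, although~\eqref{eq:unif} applies to them.

\section*{Appendix: proof of Lemma~\ref{lem:grid}}
Call a closed face of the grid, of any dimension, \emph{mixed} if $g_a$ is non-constant on it. Every mixed cube contains a mixed face that is minimal under inclusion, and each face lies in at most $2^k$ cubes. It therefore suffices to count the minimal mixed faces. Such a face has dimension $j\geq1$, and lies in one of the $\binom kj(M+1)^{k-j}$ sections of $[0,1]^k$ obtained by fixing $k-j$ coordinates at grid values. By~(O1), the level sets of $g_a$ in a section have at most $C_0$ connected components in total, with $C_0$ independent of $a$ and of the section.

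If $j=1$, these components are points and intervals. Every mixed edge contains an endpoint of one of them, so the section has at most $4C_0$ mixed edges.

If $j\geq2$, then $g_a$ is constant on each facet of a minimal mixed face, and so on its connected relative boundary. Some level set meets the face but not this boundary, and thus has a component in the relative interior of the face. Distinct faces give distinct components, so the section contains at most $C_0$ minimal mixed faces of dimension $j$.

Summing over the sections and over $j=1,\dots,k$ gives the bound $CM^{k-1}$.

\begin{thebibliography}{99}
\bibitem{AF} M.~Athans and P.~L. Falb, \emph{Optimal Control: An Introduction to the Theory and Its Applications}. McGraw-Hill, 1966.

\bibitem{BG} J.~P. Bell and S.~Gerhold, ``The positivity set of a recurrence sequence,'' arXiv:math/0506398, 2005.

\bibitem{CLR} G.~Comte, J.-M. Lion, and J.-P. Rolin, ``Nature log-analytique du volume des sous-analytiques,'' \emph{Illinois J. Math.}, vol.~44, pp.~884--888, 2000.

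\bibitem{DO} O.~Dalin and A.~Ovseevich, ``On the number of switching points in time-optimal controls of a linear system,'' \emph{Proc. Steklov Inst. Math.}, vol.~332, pp.~75--80, 2026.

\bibitem{DOM1} O.~Dalin, A.~Ovseevich, and M.~Margaliot, ``An application of the mean motion problem to time-optimal control,'' arXiv:2502.13523, 2025.

\bibitem{DOM2} O.~Dalin, A.~Ovseevich, and M.~Margaliot, ``On the asymptotic switching density in time-optimal control of linear systems,'' arXiv:2609.07431, 2026.

\bibitem{vdDM} L.~van~den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, pp.~497--540, 1996.

\bibitem{DT} M.~Drmota and R.~F. Tichy, \emph{Sequences, Discrepancies and Applications}. Springer, 1997.

\bibitem{FO} A.~Fedorov and A.~Ovseevich, ``Asymptotic control theory for a system of linear oscillators,'' arXiv:1308.6090, 2013.

\bibitem{GO} E.~V. Goncharova and A.~I. Ovseevich, ``Comparative analysis of the asymptotic dynamics of reachable sets to linear systems,'' \emph{J. Comput. Syst. Sci. Int.}, vol.~46, pp.~505--513, 2007.

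\bibitem{GF} A.~Yu. Goritskii and T.~N. Fisenko, ``Characteristic frequencies of zeros of a sum of two harmonic oscillations,'' \emph{Differential Equations}, vol.~48, 2012.

\bibitem{Kac} M.~Kac, ``On the distribution of values of trigonometric sums with linearly independent frequencies,'' \emph{Amer. J. Math.}, vol.~65, pp.~609--615, 1943.

\bibitem{Kar} T.~Karimov, ``Verification of linear dynamical systems via o-minimality of the real numbers,'' arXiv:2410.13053, 2024.

\bibitem{Kel} E.~Kelmendi, ``Computing the density of the positivity set for linear recurrence sequences,'' arXiv:2109.14432, 2021.

\bibitem{LM} E.~B. Lee and L.~Markus, \emph{Foundations of Optimal Control Theory}. Wiley, 1967.

\bibitem{Mil} C.~Miller, ``Expansions of the real field with power functions,'' \emph{Ann. Pure Appl. Logic}, vol.~68, pp.~79--94, 1994.

\bibitem{Ser} I.~N. Sergeev, ``Definition and properties of characteristic frequencies of a linear equation,'' \emph{J. Math. Sci.}, vol.~135, pp.~2764--2793, 2006.

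\bibitem{Sop} E.~Soprunova, ``Zeros of systems of exponential sums and trigonometric polynomials,'' arXiv:math/0401074, 2004.

\bibitem{Weyl} H.~Weyl, ``Mean motion,'' \emph{Amer. J. Math.}, vol.~60, pp.~889--896, 1938.

\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\end{thebibliography}

\end{document}
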